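# A Short Proof of a Sufficient Condition to Identify Linear Grammars from Polynomial Time and Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of de la Higuera and Oncina states that every *good* class of strongly unambiguous linear grammars can be identified in the limit from polynomial time and data. We give a short proof that uses only two of the four conditions defining a good class. The main observation is that the `next` function alone forces inequivalent grammars of the class to differ on a short string. It is then enough to learn the short strings of the target and to check a proposed grammar against them. Like the original proof, ours tests whether a grammar belongs to the class. We show that the theorem fails if this tacit assumption is dropped.

**Keywords:** Polynomial identification in the limit, linear grammars, characteristic samples.

## 1 Introduction

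Deterministic finite automata can be learned in polynomial time from any sample that includes a small characteristic set [Gol78, OG92]. Linear grammars cannot [dlH97], but several deterministic subclasses can. De la Higuera and Oncina [dlHO02] gathered these cases into one theorem. They call a class of strongly unambiguous linear grammars *good* when it has four things: a function `next` that finds the rules of a non-terminal, a compatibility test for merges, non-redundant normal forms, and an algorithm returning some consistent grammar.

Their proof, the only one we know of, analyses a state-merging algorithm. It must show that right merges are accepted, that wrong merges leave the class or are refuted by short strings, and that the algorithm stops on arbitrary data. Refutation rests on their Lemma 1, which bounds the length of a string separating two non-terminals. The argument for that lemma has a gap (see the remark in section 3.1).

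The proof below needs no compatibility test, no normal form, no bound for separating non-terminals, and no analysis of runs on arbitrary data. It has three steps:

- Two grammars of the class with the same short strings are equivalent, because `next` cannot tell them apart.
- The short strings of the target are easy to learn, provided we accept a grammar that may be outside the class and wrong on long strings.
- The sample can contain a code of the target. The learner only has to check that a coded grammar has the right short strings, and one remainder suffices for this.

The tools are known. Treating derivations as strings goes back to control sets [Tak88]. Telling states apart by examples is the method of [Gol78, OG92, dlHO02]; see [Nag25] for a Myhill–Nerode theory with two-sided contexts. Correctness up to a given length is the idea behind cover automata [CSY01]. Storing the answers to a learner's questions in the sample is due to Goldman and Mathias [GM96], and coding the target as an example is the form of collusion discussed in [PH00]. The remainder test is a Karp–Rabin fingerprint [KR87]. Randomised tests of this kind were given for free Boolean graphs in [BCW80] and for unambiguous grammars in [Mak22]. Choosing one test for all inputs follows Adleman [Adl78].

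## 2 Definitions

### 2.1 Languages and Grammars

The alphabet $\Sigma$ is fixed, $\lambda$ is the empty string, and $\|Y\|$ is the total length of a finite set of strings $Y$.

A *linear grammar* $G$ has an axiom $S$, *terminal rules* $A\to w$ and *non-terminal rules* $A\to uBv$, where $u,v,w\in\Sigma^*$. Its size $\|G\|$ is the sum of $|\alpha|+1$ over its rules $A\to\alpha$. The language derived from $A$ is $L_G(A)$, and $L(G)=L_G(S)$. We write $L\equiv_N L'$ when $L$ and $L'$ have the same strings of length at most $N$, and use the same notation for grammars.

The *shape* of a non-terminal $A$ is the pair $(R,T)$, where $R$ is the set of pairs $(u,v)$ of its rules $A\to uBv$ and $T$ is the set of strings $w$ of its rules $A\to w$.

**Definition 1 (Strong unambiguity).** Associate the set $\{w\}$ with a rule $A\to w$, and the set $u\Sigma^*v$ with a rule $A\to uBv$. A linear grammar is *strongly unambiguous* if distinct rules of the same non-terminal have disjoint sets.

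In such a grammar a *unit rule* $A\to B$ is the only rule of $A$. As usual, the members of a class are taken up to renaming, and without useless rules or non-terminals (apart from the axiom of the empty language). A member of size at most $n$, where $n\ge1$, therefore has at most $n$ rules, at most $n$ non-terminals, and no cycle of unit rules.

A *sample* is a pair $X=(X_+,X_-)$ of disjoint finite sets of strings, of size $\|X\|=\|X_+\|+\|X_-\|$. It is a *sample of* $G$, and $G$ is *consistent* with it, if $X_+\subseteq L(G)$ and $X_-\cap L(G)=\emptyset$. Inclusion of samples is componentwise.

**Definition 2 ([dlH97]).** A class $\mathcal G$ is *identifiable in the limit from polynomial time and data* if some algorithm has these two properties:

1. each $G\in\mathcal G$ has a sample $X_c$, of size polynomial in $\|G\|$, such that on every sample $X\supseteq X_c$ of $G$ the output is equivalent to $G$;
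2. on every sample $X$ of a member of $\mathcal G$, it outputs a member of $\mathcal G$ consistent with $X$, in time polynomial in $\|X\|$.

### 2.2 Good Classes

A *half-way grammar* $\bar G$ of $G$ has only non-terminal rules. Its non-terminals are all accessible, and a map $\mathrm r$ sends them to non-terminals of $G$, axiom to axiom. They are of two kinds. The rules of a *kernel* non-terminal $A$ correspond under $\mathrm r$, one to one, to the non-terminal rules of $\mathrm r(A)$. A *frontier* non-terminal has no rules and occurs in exactly one right-hand side. As at the start of the algorithm of [dlHO02], a lone frontier axiom also counts as a half-way grammar.

**Definition 3.** For a class $\mathcal G$ of strongly unambiguous linear grammars, consider the following conditions.

- **(N)** There is an algorithm `next` with this property. For every $G\in\mathcal G$, half-way grammar $\bar G$ of $G$ and frontier non-terminal $A$, there is a set $W\subseteq L(G)$ of size polynomial in $\|G\|+\|\bar G\|$ such that, for all finite $Y$ with $W\subseteq Y\subseteq L(G)$,
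$$\mathtt{next}(Y,\bar G,A)=\{(u,v): G\text{ has a rule }\mathrm r(A)\to uBv\},$$
and the call takes time polynomial in $\|Y\|+\|\bar G\|$.
- **(T)** There is an algorithm $\mathcal A_{trivial}$ with property 2 of definition 2.
- **(M)** Whether a grammar belongs to $\mathcal G$ can be tested in polynomial time.

Every good class satisfies (N) and (T). Condition (N) is items 3–5 of Definition 11 of [dlHO02], weakened by letting the size of $W$ depend on $\bar G$. Condition (T) is item 4 of their Definition 12. We use none of the other requirements on a good class.

Condition (M) is not printed in their definition, but their proof relies on it: the last step calls $\mathcal A_{trivial}$ when the inferred grammar is not in $\mathcal G$. Section 4.2 shows that the theorem is false if (M) is simply omitted.

## 3 Results

Throughout this section $\mathcal G$ is a class of strongly unambiguous linear grammars satisfying (N). All polynomials depend on the class only.

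### 3.1 About Paths and Short Strings

**Definition 4 (Paths).** A *path* of $G$ is a sequence $\pi=(u_1,v_1)\cdots(u_k,v_k)$, of length $|\pi|=k\ge0$, such that $G$ has rules $A_{i-1}\to u_iA_iv_i$ with $A_0=S$. Strong unambiguity determines the $A_i$. We write $G_\pi=A_k$, denote its shape by $\sigma_G(\pi)$, and put
$$\pi[x]=u_1\cdots u_k\,x\,v_k\cdots v_1 .$$

By strong unambiguity, a derivation of $\pi[x]$ has to begin with the rules of $\pi$. Hence
$$\pi[x]\in L(G)\iff x\in L_G(G_\pi).\tag{1}$$

We first restate (N) in terms of paths. Half-way grammars play no further part in the proof.

**Lemma 1.** *There is an algorithm `shape` with the following property. Each path $\pi$ of each $G\in\mathcal G$ has a set $W_G(\pi)\subseteq L(G)$, of size polynomial in $\|G\|+|\pi|$, such that*
$$W_G(\pi)\subseteq Y\subseteq L(G)\ \Longrightarrow\ \mathtt{shape}(Y,\pi)=\sigma_G(\pi).$$
*Such a call takes time polynomial in $\|G\|+|\pi|+\|Y\|$.*

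*Proof.* Start at the lone axiom. At the current non-terminal $A$, call `next`, add a rule $A\to uBv$ with a fresh $B$ for each pair returned, and move along the next pair of $\pi$. As long as the answers are right, this builds half-way grammars of $G$ of size at most $|\pi|\cdot\|G\|$, and call number $|\pi|+1$ returns the component $R$ of $\sigma_G(\pi)$. Take for $T$ the strings $x$ such that $\pi[x]\in Y$ and $x$ lies in no $u\Sigma^*v$ with $(u,v)\in R$.

Let $W_G(\pi)$ consist of the sets given by (N) for these calls, together with $\pi[w]$ for each terminal rule $G_\pi\to w$. Then all the calls are answered correctly. By (1), every member of $T$ comes from a terminal rule of $G_\pi$. By strong unambiguity, no such rule is missed. ∎

**Lemma 2.** *There is a polynomial $d$ such that any $G,H\in\mathcal G$ of size at most $n$ with $G\equiv_{d(n)}H$ are equivalent.*

*Proof.* Let $d(n)$ bound $\|W_G(\pi)\|$ for all $G\in\mathcal G$ of size at most $n$ and all paths of length at most $n^2$.

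Let $\pi$ be a path of both $G$ and $H$. There are at most $n^2$ pairs of non-terminals. By cutting out loops, we find a common path $\rho$ of length at most $n^2$ that also leads to $(G_\pi,H_\pi)$. The strings of $Y=W_G(\rho)\cup W_H(\rho)$ have length at most $d(n)$, so $Y$ is contained in both languages. Therefore
$$\sigma_G(\pi)=\sigma_G(\rho)=\mathtt{shape}(Y,\rho)=\sigma_H(\rho)=\sigma_H(\pi).$$
By induction on $|\pi|$, the two grammars have the same paths, with the same terminal rules at their ends. They generate the same language. ∎

*Remark.* Lemma 1 of [dlHO02] asserts a linear bound for separating any two non-terminals with different languages. Its proof passes to a regular grammar by priming the letters written on the right, and then lifts a separating string back. The lifting can fail. With the rules $A\to aC$, $A\to bb$, $B\to Ca$, $C\to\lambda$, the translated languages are $\{a,bb\}$ and $\{a'\}$. Their shortest separating strings both stand for $a$, which both $A$ and $B$ generate. We neither use nor decide that assertion.

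We now learn the strings of length at most a given $N$. Say that a sample $X$ *separates* two paths $\pi,\rho$ if, for some $x$ with $|x|\le N$, the strings $\pi[x]$ and $\rho[x]$ occur in $X$ with opposite labels. Algorithm 1 unfolds the target and keeps a path only if it is separated from all the paths already kept.

**Algorithm 1** $\mathtt{fold}(X,N)$

```
K = empty list
axiom = visit(empty path)
return the grammar with non-terminals K and the rules created

visit(π):
  if X does not separate π from some ρ in K then return the first such ρ
  while shape(X+, π) = ({(λ,λ)}, ∅) do π = π(λ,λ)     // skip unit rules
  (R, T) = shape(X+, π);  append π to K
  for all w in T do create the rule π → w
  for all (u,v) in R, in lexicographic order, do
    ρ = visit(π(u,v));  create the rule π → u ρ v
  return π
```

**Lemma 3.** *Let $G\in\mathcal G$ have size at most $n$. For each $N$ there is a sample $X_N$ of $G$, of size polynomial in $n+N$, with the following property. On every sample $X\supseteq X_N$ of $G$, $\mathtt{fold}(X,N)$ returns, in time polynomial in $n+N+\|X\|$, a strongly unambiguous grammar $D\equiv_N G$ without unit rules.*

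*Proof.* Write $L_\pi=L_G(G_\pi)$. Consider the *ideal run*, in which `shape` always returns $\sigma_G(\pi)$, and $\pi,\rho$ count as separated exactly when $L_\pi\not\equiv_N L_\rho$.

Skipping a unit rule does not change $L_\pi$. So $\mathtt{visit}(\pi)$ returns a path $\rho$ with $L_\rho\equiv_N L_\pi$, and the paths in $K$ lead to distinct non-terminals of $G$. There are therefore at most $n+1$ visits: the first, and at most one per rule of $G$. Each visit asks $O(n)$ questions about shapes or separation, and lengthens the path by at most $n$.

The rules of $\pi\in K$ in the output $D$ are those of $G_\pi$, with each right-hand non-terminal $B$ replaced by some $\rho\in K$ such that $L_\rho\equiv_N L_G(B)$. Thus $D$ is strongly unambiguous. It has no unit rules, so induction on $|x|\le N$ gives $x\in L_D(\pi)\iff x\in L_\pi$, simultaneously for all $\pi\in K$. Hence $D\equiv_N G$.

Put into $X_N$, correctly labelled, the set $W_G(\pi)$ for each shape requested in the ideal run, and two witnesses $\pi[x],\rho[x]$ for each pair found separated. This sample has polynomial size. On a sample $X\supseteq X_N$ of $G$, these shapes are computed correctly by lemma 1 and these separations are found. By (1), no false separation is possible. So the actual run is the ideal run, and each of its questions takes polynomial time. ∎

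### 3.2 Checking a Guess

Let $s=|\Sigma|$ and identify the letters with $1,\dots,s$. The map $\nu(x_1\cdots x_k)=\sum_j x_js^{j-1}$ is the usual bijection from $\Sigma^*$ to $\mathbb N$. The short strings of a grammar can then be recorded as the binary digits of one integer:
$$\langle G\rangle_N=\sum_{x\in L(G),\ |x|\le N}2^{\nu(x)} .$$
This integer has at most $Ns^N+1$ bits, and $G\equiv_N H$ holds exactly when $\langle G\rangle_N=\langle H\rangle_N$.

**Lemma 4.** *If $G$ is strongly unambiguous and has no cycle of unit rules, then $\langle G\rangle_N \bmod M$ can be computed in time polynomial in $\|G\|+N+\log M$.*

*Proof.* For $i+\ell\le N$, let $F(A,i,\ell)$ be the sum of $2^{s^i\nu(x)}$ over the strings $x\in L_G(A)$ of length $\ell$. Then $\langle G\rangle_N=\sum_{\ell\le N}F(S,0,\ell)$.

Different rules of $A$ derive disjoint sets, so $F(A,i,\ell)$ is a sum over these rules. A rule $A\to w$ with $|w|=\ell$ contributes $2^{s^i\nu(w)}$. A rule $A\to uBv$ with $|uv|\le\ell$ contributes
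$$2^{\,s^i\nu(u)+s^{i+\ell-|v|}\nu(v)}\;F(B,\,i+|u|,\,\ell-|uv|).$$
The other rules contribute nothing. This recursion is acyclic and has polynomially many entries. Evaluate it modulo $M$, computing the powers by repeated squaring. ∎

When $s\ge2$, fix any standard coding of grammars by strings over $\Sigma$, with polynomial length and polynomial-time decoding. Algorithm 2 tries the strings of the sample, whatever their labels, both as grammars and as moduli.

**Algorithm 2** $\mathtt{search}(X)$

```
for m = 1, 2, 3, ... do
  N = d(m);  D = fold(X, N)
  for all grammars H of size at most m coded by a string of X do
    if H is in 𝒢, H is consistent with X, and
       ⟨H⟩_N = ⟨D⟩_N modulo ν(y) for every non-empty string y of X
    then return H
```

**Theorem 1.** *A class of strongly unambiguous linear grammars satisfying (N), (T) and (M) is identifiable in the limit from polynomial time and data. In particular, this holds for every good class with the membership test (M).*

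*Proof.* Suppose first that $s\ge2$. Let $G\in\mathcal G$ and $n=\max(1,\|G\|)$.

Consider the non-zero differences $\langle H\rangle_{d(m)}-\langle G\rangle_{d(m)}$, for $1\le m\le n$ and $H\in\mathcal G$ of size at most $m$. There are at most $2^{\mathrm{poly}(n)}$ of them, each with at most $2^{\mathrm{poly}(n)}$ bits. Together they have fewer than $t$ prime factors, for some $t=2^{\mathrm{poly}(n)}$. So one of the first $t$ primes, say $M$, divides none of them. By Chebyshev's bound the $t$-th prime is $O(t\log t)$, so $M=\nu(y)$ for a string $y$ of polynomial length.

Let $X_c$ consist of the following strings, labelled according to $L(G)$:

1. the code of $G$, the string $y$, and one string of length $n$;
2. the samples $X_{d(m)}$ of lemma 3, for $m\le n$;
3. at most one more string for each $m\le n$, chosen as follows. By lemma 2, the grammars $H\in\mathcal G$ of size at most $m$ with $H\equiv_{d(m)}G$ all generate the same language. If there are any, and this language is not $L(G)$, take a shortest string on which it differs from $L(G)$. By lemma 2 again, its length is at most $d(n)$.

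The size of $X_c$ is polynomial in $n$. Run algorithm 2 on a sample $X\supseteq X_c$ of $G$. By item 2, $D\equiv_{d(m)}G$ in every round $m\le n$.

A grammar $H$ returned in such a round has passed the test modulo $M$, so $H\equiv_{d(m)}G$. It is also consistent with item 3, so $L(H)=L(G)$. Moreover, some grammar is returned by round $n$, since in that round $G$ passes every test. As $n\le\|X\|$, lemmas 3 and 4, condition (M) and polynomial-time parsing bound the whole run by $p(\|X\|)$ steps, for a fixed polynomial $p$.

The learner runs algorithm 2 for at most $p(\|X\|)$ steps, and calls $\mathcal A_{trivial}(X)$ if no grammar has been returned. We have just proved property 1 of definition 2. Property 2 holds because algorithm 2 returns only consistent members of $\mathcal G$.

If $s=1$, neither the modulus nor the code is needed, and we omit them from $X_c$. The test $H\equiv_N D$ is done directly, by parsing $N+1$ strings. Any two sets $u\Sigma^*v$ now meet, so each non-terminal has at most one non-terminal rule, and the paths of $G$ form a single chain $\pi_0,\pi_1,\dots$. Thus $G$ is determined by its number $k\le n$ of non-terminals, the shapes at $\pi_0,\dots,\pi_{k-1}$, and the index $j<k$ to which the last non-terminal leads back, if it does. Add to $X_c$ the sets $W_G(\pi)$ for $|\pi|<n$. In round $m$, follow the chain with `shape`, and let $H$ range over the grammars of size at most $m$ given by the choices $j<k\le m$. There are at most $m^2$ of them, and in round $n$ they include $G$. The rest of the argument is unchanged. ∎

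## 4 Examples

To apply theorem 1, there is no compatibility function or normal form to supply. We illustrate this on two classical cases, and then turn to condition (M).

### 4.1 Regular and Even Linear Grammars

Deterministic regular grammars have rules $A\to aB$ and $A\to\lambda$. Deterministic even linear grammars have rules $A\to aBb$, $A\to a$ and $A\to\lambda$. In both cases $B$ is determined by $A$ and the letters of the rule. Condition (M) is a syntactic check, and the tree-shaped grammar generating exactly $X_+$ gives (T).

For (N), take a shortest path $\pi$ to $A$ in $\bar G$. In the regular case, return the pairs $(a,\lambda)$ such that some $\pi[ax]$ is in $Y$. In the even linear case, return the pairs $(a,b)$ such that some $\pi[axb]$ is in $Y$. By (1), only pairs of $\mathrm r(A)$ are returned. One string per rule, of length at most $\|\bar G\|+2\|G\|$, makes them all appear.

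### 4.2 A Good Class without a Membership Test

Let $Z\subseteq\mathbb N$ be recursively enumerable but not recursive, and let $a\in\Sigma$. Let $\mathcal G_Z$ consist of all grammars with one non-terminal and only terminal rules, except those whose sole rule is $S\to a^k$ with $k\in Z$.

This class meets all the printed conditions of [dlHO02]:

1. `next` always returns the empty set;
2. no half-way grammar has two non-terminals, so there is no merge to test;
3. a grammar with one non-terminal is non-redundant;
4. $\mathcal A_{trivial}$ lists $X_+$ together with two strings longer than all those of $X$.

By the last item, every sample is a sample of some member of $\mathcal G_Z$. Suppose a learner as in definition 2 exists, and run it on all samples in turn. It outputs a grammar for $\{a^k\}$ at some point exactly when $k\notin Z$. This enumerates the complement of $Z$, a contradiction.

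Some assumption of this kind is therefore unavoidable. For $s\ge2$, our proof needs only a weak form of (M): a polynomial-time decoding of strings into members of $\mathcal G$, under which every $G\in\mathcal G$ has an equivalent grammar with a code of length polynomial in $\|G\|$. If every sample is consistent with some member of $\mathcal G$, this weak form is also necessary. Indeed, reading a string as a sample and running a learner on it is such a decoding.

## 5 Conclusion

Once membership in the class can be tested, identification follows from the `next` function and a default consistent algorithm. Compatibility and non-redundancy can be removed from the theorem of [dlHO02]. Our learner relies on coded examples, which definition 2 allows but natural data would not contain, so it is not meant to replace state merging in practice. Two questions remain:

- Do the same hypotheses admit a learner that uses no coded examples?
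- Does lemma 2 hold for all strongly unambiguous linear grammars, without (N)? If so, algorithm 1 with a suitable polynomial $N$ would already return a grammar equivalent to the target, though possibly outside the class.
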